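\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rr}{\mathsf{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\kn}[1]{\|#1\|_{(\kappa)}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\title{Least Squares Regression on an Unknown Markov Chain:\\ Chain-by-Chain Limits and the Optimality of Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares regression from one trajectory of a Markov chain, when the transition kernel is unknown and the labels need not follow a linear model. Bresler, Jain, Nagaraj, Netrapalli and Wu showed that on the \emph{worst} chain with a given mixing time, one may as well keep a single sample per mixing time. We determine what is possible on \emph{each} finite lazy reversible chain. For condition number $\kappa$, noise level $\sigma^2$ and $T$ samples, the minimax excess risk lies between $c\sigma^2\Rr$ and $C\sigma^2\Rr\log(2\kappa)$. Here $\Rr$ is an explicit functional of the chain, $\kappa$ and $T$, and the upper bound holds as soon as $\Rr\le c/\log^2(2\kappa)$. The constants are universal, there is no dependence on the number of states, and both ends of the range occur.

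The upper bound is achieved by SGD with experience replay, which needs no information about the chain. Without replay, SGD with any bounded schedule of step sizes needs $\kappa$ relaxation times on every such chain, once $\kappa$ is large. Replay saves a power of $\kappa$ exactly when small sets expand polynomially. The main tool is an inequality that upgrades weighted Poincar\'e inequalities from scalar weights to matrix weights, with an optimal logarithmic loss.
\end{abstract}

\section{Introduction}

In reinforcement learning and time series analysis, training examples arrive along the trajectory of a Markov chain. Learning theory usually charges for their dependence by dividing the sample size by the mixing time $\tmix$. Bresler, Jain, Nagaraj, Netrapalli and Wu \cite{source} proved that, for least squares, this charge is correct in the worst case. The data drop method SGD-DD, which keeps about one sample per mixing time, is minimax optimal over all chains with that mixing time. They also exhibited one problem, linear regression on a Gaussian autoregressive chain, where experience replay is faster than SGD. They closed by proposing a search for the chains that admit such improvements.

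Later work has concentrated on the leading term of the error. It is free of the mixing time for well-specified models \cite{little}. For misspecified models it is the asymptotic variance of the given instance \cite{mou,noise}, in line with classical efficiency theory \cite{gw}. The bounds of \cite{mou,noise} begin after a burn-in in which the mixing time multiplies the dimension, and they do not say how large the variance can be on a given chain. Matrix concentration for Markov chains \cite{glss,nsw} similarly needs order $\kappa\trel\log d$ samples to control the empirical covariance, where $\kappa$ is the condition number and $\trel$ the relaxation time.

Some results avoid such products in special situations. Maurer \cite{maurer} makes the mixing time additive for Lipschitz and smooth losses, at the price of covering numbers of the data. Even \cite{even} replaces it by the maximal hitting time, which grows with the number of states. Replay schemes have been analyzed for linear system identification \cite{rer} and for variational inequalities with unknown mixing time \cite{mer}. To our knowledge, none of these works identifies the minimax risk of regression on a prescribed chain.

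We therefore ask two questions: 1) for a given chain, unknown to the learner, what is the best achievable risk after $T$ steps, and 2) on which chains does experience replay beat SGD and data drop? We answer both for lazy reversible chains, up to logarithms of $\kappa$. The risk is the size of the largest change in the stationary distribution that $T$ steps cannot detect, measured on the worst $1/\kappa$ fraction of the state space. The hard problems are one-dimensional, and higher dimension costs at most a factor $\log(2\kappa)$. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Setting & Algorithm & Bound & Burn-in & Variance\\
\midrule
Agnostic & Any & Lower & --- & $\sigma^2\Rr$ (Thm.~\ref{thm:agn})\\
 & SGD-DD \cite{source} & Upper & $T\ge\tilde\Omega(\kappa\tmix)$ & $\tilde O(\sigma^2\kappa\tmix/T)$\\
 & SGD-ER & Upper & $\Rr\le 1/\log^2(2\kappa)$ & $\sigma^2\Rr\log(2\kappa)$ (Thm.~\ref{thm:all})\\
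\midrule
Independent & Any & Lower & $\Rr\le\tilde O(1)$, in the sense of Thm.~\ref{thm:bias} & ---\\
 & SGD, SGD-DD & Lower & $T\ge\kappa\trel$ (Thm.~\ref{thm:sgd}) & ---\\
 & SGD-ER & Upper & $\Rr\le 1/\log^2(2\kappa)$ & $\sigma^2d/T$ (Thm.~\ref{thm:all})\\
\bottomrule
\end{tabular}
\caption{Rates on a fixed lazy reversible chain, without universal constants. The quantity $\Rr$ is defined in \eqref{eq:R}. It is at most $\kappa\trel/T$ on every chain, and it is $O(\trel/T)$ on a cycle for every $\kappa$.}
\label{tab}
\end{table}

\subsection{Notation and Markov Chain Preliminaries}

The letters $c,C$ denote positive universal constants that may change between appearances. The state space $\Omega$ is finite and has at least two points. The kernel $P$ is irreducible and lazy, meaning $P(x,x)\ge1/2$. Unless stated otherwise it is reversible with respect to its stationary distribution $\pi$. The trajectory $X_1,X_2,\dots$ is stationary.

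For a function $g$ from $\Omega$ to a Euclidean space, write $\pi(g)$ for its mean, $\|g\|_\pi^2=\pi(\|g\|^2)$, and
\[
\En(g)=\frac12\sum_{x,y}\pi(x)P(x,y)\|g(x)-g(y)\|^2=\langle g,g-Pg\rangle_\pi .
\]
Matrix-valued functions are measured in the Frobenius norm. For $\kappa\ge1$, a \emph{$\kappa$-weight} is a function $\rho:\Omega\to[0,\kappa]$ with $\pi(\rho)\le1$. For a real function $u$ put
\[
\kn{u}^2=\max\{\pi(\rho u^2):\rho\text{ is a $\kappa$-weight}\}.
\]
This is the average of $u^2$ over the $1/\kappa$ fraction of the mass where $u^2$ is largest. Define
\begin{align}
\tau_\kappa&=\max\big\{\kn{u}^2:\ \pi(u)=0,\ \En(u)\le1\big\},\label{eq:tau}\\
\Rr=\Rr_P(\kappa,T)&=\max\big\{\kn{u}^2:\ \pi(u)=0,\ \En(u)\le1/T,\ |u|\le1\big\}.\label{eq:R}
\end{align}
Then $\tau_1=\trel$ is the relaxation time, and $\trel\le\tau_\kappa\le\kappa\trel$. Also $\trel\le C\tmix$ \cite[Chapter 12]{lp}. We have $\Rr\le\tau_\kappa/T$, with equality as soon as $T\ge\|u\|_\infty^2$ for a maximizer $u$ in \eqref{eq:tau}. At smaller $T$, the constraint $|u|\le1$ discounts tiny traps that the trajectory is unlikely to enter.

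\section{Problem Formulation and Main Results}

A regression problem consists of a kernel, a feature map $\phi:\Omega\to\mathbb R^d$ and a label distribution at each state. Given the trajectory, the labels $Y_t$ are independent, and the law of $Y_t$ depends only on $X_t$. The learner receives $(\phi(X_t),Y_t)_{t\le T}$ and wants to minimize
\[
\loss(w)=\E\big(\langle\phi(X_1),w\rangle-Y_1\big)^2 .
\]
As in \cite{source}, where $\phi$ is the identity, we assume that
\[
\|\phi\|\le1,\qquad A:=\pi(\phi\phi^\top)\succeq I/\kappa,\qquad \E n_t^2\le\sigma^2,
\]
where $w^*$ minimizes $\loss$ and $n_t=Y_t-\langle\phi(X_t),w^*\rangle$. Taking traces gives $d\le\kappa$. The excess risk is $\loss(w)-\loss(w^*)=\|w-w^*\|_A^2$, with $\|v\|_A^2=v^\top Av$.

\subsection{Problem Settings}

\begin{itemize}
\item \textbf{Agnostic setting.} Nothing more is assumed.
\item \textbf{Independent noise setting.} The $n_t$ are centered, i.i.d.\ and independent of the trajectory. This includes noiseless problems.
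\end{itemize}

To describe the difficulty of one chain $P$ without revealing it to the learner, we let the true kernel range over a neighborhood. Let $\mathcal N(P)$ be the set of lazy reversible kernels $P'$ with $P/2\le P'\le2P$ and $\pi/2\le\pi'\le2\pi$ entrywise. Let $\mathcal M_P(\kappa,\sigma,T)$ be the infimum of all $r$ for which some estimator has excess risk at most $r$, with probability at least $3/4$, on every agnostic problem with parameters $\kappa,\sigma$ and kernel in $\mathcal N(P)$. The dimension is arbitrary. Our lower bounds hold even if the estimator is given $P$, $\phi$ and the states $X_t$.

\subsection{Main Results}

\begin{theorem}[Minimax risk of a given chain]\label{thm:main}
Let $P$ be any lazy reversible chain in which no state has mass above $1/4$. For all $\kappa\ge1$, $\sigma>0$ and $T\ge1$,
\[
\mathcal M_P(\kappa,\sigma,T)\ge c\,\sigma^2\,\Rr_P(\kappa,T).
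\]
If $\Rr_P(\kappa,T)\log^2(2\kappa)\le c$, then also
\[
\mathcal M_P(\kappa,\sigma,T)\le C\,\sigma^2\,\Rr_P(\kappa,T)\log(2\kappa).
\]
\end{theorem}

This follows from Theorems~\ref{thm:agn} and~\ref{thm:all} and Lemma~\ref{lem:basic}(d). In particular, let $\epsilon\le1/\log(2\kappa)$. To reach excess risk $\epsilon\sigma^2$, the condition $\Rr\le C\epsilon$ is necessary and $\Rr\le c\epsilon/\log(2\kappa)$ is sufficient. The remaining results are as follows.

\begin{itemize}
\item Neither bound can be improved in terms of $\Rr$ and $\kappa$. The burn-in condition is necessary up to logarithms, even without noise (Section~\ref{sec:lb}).
\item On every reversible chain, once $\kappa$ is large, SGD, SGD-DD and the Parallel SGD of \cite{source} need order $\kappa\trel$ samples on some noiseless problem (Section~\ref{sec:sgd}).
\item Experience replay with step size $1/2$ attains the upper bound. It improves on the data drop rate by a power of $\kappa$ exactly when the chain has polynomial small-set expansion (Section~\ref{sec:er}).
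\end{itemize}

\section{Information Theoretic Lower Bounds for a Given Chain}\label{sec:lb}

\subsection{A Lower Bound on the Burn-in}

\begin{theorem}\label{thm:bias}
Suppose that $\Rr_P(\kappa,T)\ge\epsilon>0$. There is a feature map with $d=1$ and condition number at most $64\kappa/\epsilon$ such that, with probability at least $1/3$, we have $\phi(X_t)=0$ for all $t\le\epsilon T/3200$.
\end{theorem}

On this event, noiseless labels say nothing about $w^*$. So if the condition in Theorem~\ref{thm:main} fails, then learning is impossible after changing $\kappa$ and $T$ by factors $O(\log^2(2\kappa))$. The proof is in Appendix~\ref{app:bias}.

\subsection{A Lower Bound for the Agnostic Setting}

\begin{theorem}\label{thm:agn}
For every $P,\kappa,\sigma,T$ there are two agnostic problems with $d=1$ and kernels in $\mathcal N(P)$ with the following property. On one of the two, any given estimator has excess risk at least $c\sigma^2\Rr_P(\kappa,T)$ with probability at least $1/3$. If $\kappa\sigma^2\Rr\le1$, both problems have $|w^*|\le1$.
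\end{theorem}

The two problems have the same features and the same deterministic labels. Their stationary distributions are $\pi$ and $(1+u/10)\pi$, where $u$ attains \eqref{eq:R}. Since $\En(u)\le1/T$, the trajectory cannot tell them apart. Thus $\Rr$ is a modulus of continuity in the sense of Donoho and Liu \cite{dl}. The idea of perturbing the chain while keeping the labels fixed comes from \cite{source}, where it is applied to one family of chains. See Appendix~\ref{app:agn}.

\subsection{Both Bounds Are Attained}

\begin{proposition}\label{prop:sharp}
For every large integer $\kappa$ there are chains $P_1,P_2$ such that, for all large $T$,
\[
\mathcal M_{P_1}\le C\sigma^2\Rr_{P_1}\qquad\text{and}\qquad \mathcal M_{P_2}\ge c\sigma^2\Rr_{P_2}\log(2\kappa).
\]
\end{proposition}

The first chain holds its state and occasionally resamples it, like the hard instance of \cite{source}. The second is the walk on a hypercube. See Appendix~\ref{app:ex}.

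\section{Sub-Optimality of SGD}\label{sec:sgd}

A \emph{run of SGD} starts at $w_1=0$ and uses the updates
\[
w_{t+1}=w_t-\eta_t\,\phi(X_t)\big(\langle\phi(X_t),w_t\rangle-Y_t\big),
\]
with any deterministic step sizes $\eta_t\in[0,2]$. Setting $\eta_t=0$ drops a sample. Hence tail-averaged SGD, SGD-DD with any gap, and Parallel SGD all return a fixed convex combination of iterates from one or more runs.

\begin{theorem}\label{thm:sgd}
Let $f$ be an eigenfunction of $P$ with eigenvalue $1-1/\trel$ and $\pi(f^2)=1$. Let $\kappa\ge\max\{16,2\|f\|_\infty^2\}$. There is a noiseless problem on $P$ with $d=2$, condition number $\kappa$ and $\|w^*\|=1$ for which the following holds. If $T\le\kappa\trel/16$ and $\hat w$ is any fixed convex combination of iterates from runs of SGD, then
\[
\E\loss(\hat w)-\loss(w^*)\ge\tfrac14\big(\loss(0)-\loss(w^*)\big).
\]
\end{theorem}

So the worst-case behavior of SGD depends on the slowest eigenvalue of the chain, whatever the rest of the chain looks like. The proof, in Appendix~\ref{app:sgd}, finds a state-dependent error vector that changes slowly and always gives zero residual. The theorem concerns the time needed to make progress. It does not concern the asymptotic variance, and it does not cover momentum or preconditioning.

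\section{Experience Replay on an Arbitrary Chain}\label{sec:er}

\subsection{A Poincar\'e Inequality with Matrix Weights}

By definition, $\pi(\rho u^2)\le\tau_\kappa\En(u)$ for every $\kappa$-weight $\rho$ and centered $u$. Regression in $d$ dimensions needs the same inequality with a matrix in place of $\rho$.

\begin{theorem}\label{thm:matrix}
Let $\Sigma:\Omega\to\mathbb R^{d\times d}$ satisfy $0\preceq\Sigma(x)\preceq\kappa I$ and $\pi(\Sigma)\preceq I$. For every $g:\Omega\to\mathbb R^d$ with $\pi(g)=0$,
\[
\pi(g^\top\Sigma g)\le H\,\En(g),\qquad H:=\min\{C_0\tau_\kappa\log(2\kappa),\ 2\kappa\trel\},
\]
where $C_0\ge3$ is universal. Reversibility is not needed.
\end{theorem}

\noindent\textbf{Proof sketch (proof in Appendix~\ref{app:matrix}).} Replace $g(x)$ by the average of $g$ over the smallest Euclidean ball around $g(x)$ that carries mass $1/(12\kappa)$. The scalar inequality controls such averages in all directions at once. It remains to bound the radii of the balls. We do so by splitting $g$ into nonnegative scalar bumps with a Gaussian kernel. This step adapts the localization arguments of Raghavendra, Steurer and Tetali \cite{rst} and of Lee, Oveis Gharan and Trevisan \cite{lot}.

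\subsection{SGD with Experience Replay}

Algorithm~\ref{alg} is uniform experience replay with one buffer that holds the whole trajectory. By $N=\infty$ we mean the least squares solution on the buffer.

\begin{algorithm}[h]
\caption{SGD with Experience Replay (SGD-ER)}\label{alg}
\begin{algorithmic}
\REQUIRE Buffer $(\phi_t,Y_t)_{t\le T}$ with $\phi_t=\phi(X_t)$, and an integer $N$.
\STATE $w_0\leftarrow0$
\FOR{$i=0,\dots,2N-1$}
\STATE Draw $t$ uniformly from $\{1,\dots,T\}$ and set $w_{i+1}\leftarrow w_i-\frac12\phi_t(\langle\phi_t,w_i\rangle-Y_t)$.
\ENDFOR
\RETURN $\hat w=\frac1N\sum_{i=N}^{2N-1}w_i$
\end{algorithmic}
\end{algorithm}

Let $\hat A=\frac1T\sum_t\phi_t\phi_t^\top$. The optimization error will be of order
\[
\varepsilon_N=\frac{e^{-cN/\kappa}\|w^*\|^2+\kappa\sigma^2}{N},\qquad \varepsilon_\infty=0 .
\]

\begin{theorem}\label{thm:er}
Let $P$ be lazy but not necessarily reversible. Let $T\ge H$ and $N\ge\kappa$. The event $\mathcal G=\{\hat A\succeq A/20\}$ fails with probability at most $de^{-T/(20H)}$, and
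\[
\E\big[(\loss(\hat w)-\loss(w^*))\one_{\mathcal G}\big]\le C\Big(\frac{\sigma^2H}{T}+\varepsilon_N\Big).
\]
With independent noise, $\sigma^2H/T$ can be replaced by $\sigma^2d/T$.
\end{theorem}

If some state has mass at most $1/\kappa$, then $H\ge\kappa$ by Lemma~\ref{lem:basic}(c). In that case $N=T$, or two replays per sample, already gives the stated agnostic variance. The next theorem replaces $\tau_\kappa/T$ by the smaller quantity $\Rr$.

\begin{theorem}\label{thm:all}
Let $P$ be lazy and reversible, with no state of mass above $1/2$. Suppose that $\Rr\log^2(2\kappa)\le c$ and $N\ge2\kappa$. With probability at least $9/10$,
\[
\loss(\hat w)-\loss(w^*)\le C\big(\sigma^2\Rr\log(2\kappa)+\varepsilon_N\big).
\]
With independent noise, the first term can be replaced by $\sigma^2d/T$.
\end{theorem}

\noindent\textbf{Proof sketch (proofs in Appendices~\ref{app:conc}--\ref{app:all}).} For the variance, we apply Theorem~\ref{thm:matrix} to the solution of the Poisson equation. For the burn-in, we apply it to conditional second moments of a random matrix product. For Theorem~\ref{thm:all}, we find a set of mass $O(\Rr/\kappa)$ that the trajectory is unlikely to visit, and whose removal leaves a chain with $\tau_\kappa=O(T\Rr)$. This set appears only in the analysis.

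\subsection{Which Chains Benefit from Replay}

We use the Dirichlet eigenvalue form of the spectral profile \cite{gmt},
\[
\Lambda(p)=\inf\{\En(u)/\pi(u^2):\ u\ne0,\ \pi(u\neq0)\le p\},
\]
with $\inf\emptyset=\infty$. It is the slowest rate of escape from a set of mass at most $p$.

\begin{proposition}\label{prop:which}
For $\kappa\ge2$,
\[
\frac{\kappa}{4\Lambda(1/\kappa)}\le\tau_\kappa\le2\sqrt\kappa\,\trel+\frac{2\kappa}{\Lambda(1/\sqrt\kappa)} .
\]
For the lazy simple random walk on the torus $\mathbb Z_L^m$, the ratio $\tau_\kappa/\trel$ is $O(1)$ if $m=1$, $O(\log\kappa)$ if $m=2$, and $O_m(\kappa^{1-2/m})$ if $m\ge3$.
\end{proposition}

Consider any family of chains and large $T$. By Theorem~\ref{thm:main}, the minimax risk beats $\sigma^2\kappa\trel/T$ by a power of $\kappa$, uniformly over the family, if and only if $\trel\Lambda(p)$ grows at least like a power of $1/p$.

On a cycle, replay needs only $O(\trel\log^2(2\kappa))$ samples to get started and has variance $O(\sigma^2\trel\log(2\kappa)/T)$. This holds for all features and labels, with no smoothness assumption. SGD can need $\kappa\trel/16$ samples on the same chain, since there we may take $\|f\|_\infty^2\le2$ in Theorem~\ref{thm:sgd}.

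\section{Conclusion}

We have characterized the agnostic minimax risk of least squares on each lazy reversible chain, up to one logarithm of the condition number, at every horizon past a nearly necessary burn-in. Experience replay attains this risk without knowing the chain. Data drop is nearly optimal when small sets trap the chain for about a relaxation time, and it loses a power of $\kappa$ when small sets expand polynomially.

Three limits of these results should be noted. For non-reversible chains we have the upper bound of Theorem~\ref{thm:er} but no matching lower bound. The rates are worst case over features, so they do not include the gain that \cite{source} obtains for linear features of a Gaussian chain. Finally, we store the entire trajectory and do not optimize the size of the buffer.

\section*{Broader Impact}

This work is theoretical. It gives a criterion for when storing and replaying correlated data is worth more than subsampling it.

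\begin{thebibliography}{99}\small
\bibitem{source} G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.
\bibitem{little} I. Ziemann and S. Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\bibitem{mou} W. Mou, A. Pananjady, M. Wainwright and P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. \emph{COLT}, 2022.
\bibitem{noise} I. Ziemann, S. Tu, G. Pappas and N. Matni. The noise level in linear regression with dependent data. \emph{NeurIPS}, 2023.
\bibitem{gw} P. Greenwood and W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. \emph{Annals of Statistics}, 23, 1995.
\bibitem{glss} A. Garg, Y. T. Lee, Z. Song and N. Srivastava. A matrix expander Chernoff bound. \emph{STOC}, 2018.
\bibitem{nsw} J. Neeman, B. Shi and R. Ward. Concentration inequalities for sums of Markov-dependent random matrices. \emph{Information and Inference}, 2024.
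\bibitem{maurer} A. Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.
\bibitem{even} M. Even. Stochastic gradient descent under Markovian sampling schemes. \emph{ICML}, 2023.
\bibitem{rer} P. Jain, S. Kowshik, D. Nagaraj and P. Netrapalli. Streaming linear system identification with reverse experience replay. arXiv:2103.05896, 2021.
\bibitem{mer} M. Nakul, T. Li and A. Pananjady. Multiscale replay: a robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.
\bibitem{lp} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. AMS, 2017.
\bibitem{dl} D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem{rst} P. Raghavendra, D. Steurer and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. \emph{STOC}, 2010.
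\bibitem{lot} J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{Journal of the ACM}, 61, 2014.
\bibitem{gmt} S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electronic Journal of Probability}, 11, 2006.
\bibitem{sbt} D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. \emph{Communications in Mathematical Physics}, 352, 2017.
\bibitem{pj} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.
\bibitem{mazya} V. Maz'ya. \emph{Sobolev Spaces}. Springer, 2011.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

\begin{lemma}\label{lem:basic}
Parts (a)--(c) hold without reversibility.
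\begin{enumerate}
\item[(a)] $\En(g)\le\|g\|_\pi^2-\|Pg\|_\pi^2\le2\En(g)$. In particular $\trel\ge1$.
\item[(b)] $\kn\cdot$ is a norm, $\|u\|_\pi\le\kn u$ and $\|u\|_{(2\kappa)}^2\le2\kn u^2$. Also $\kn{\one_S}^2=\min\{1,\kappa\pi(S)\}$, and $\kn{u-\pi(u)}\le2\kn{u-m}$ for every constant $m$.
\item[(c)] $\min\{\kappa,1/\pi(x)\}\le2\tau_\kappa\le H$ for every state $x$.
\item[(d)] $\Rr_{P'}(\kappa,T)\le32\,\Rr_P(\kappa,T)$ for $P'\in\mathcal N(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $P=(I+Q)/2$, where $Q$ is a contraction of $L^2(\pi)$. Then
\[
\|Pg\|_\pi^2\le\tfrac12\big(\|g\|_\pi^2+\langle g,Qg\rangle_\pi\big)=\|g\|_\pi^2-\En(g).
\]
For the other side, $\|g\|_\pi^2-\|Pg\|_\pi^2=2\En(g)-\|g-Pg\|_\pi^2$.

(b) The last claim follows from $|\pi(u)-m|\le\kn{u-m}$. The others follow from the definition.

(c) If $\pi(x)>1/2$, use $\tau_\kappa\ge1$. Otherwise take $u=\one_{\{x\}}-\pi(x)$. It has $\En(u)\le\pi(x)(1-\pi(x))$ by (a), and $\kn u^2\ge\min\{1,\kappa\pi(x)\}(1-\pi(x))^2$. The bound $2\tau_\kappa\le H$ holds because $C_0\ge3$.

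(d) Let $u$ attain \eqref{eq:R} for $P'$. Since $\En\le4\En'$, the function $(u-\pi(u))/2$ is feasible for $P$. If $\rho$ is a $\kappa$-weight for $\pi'$, then $\rho\pi'/\pi$ is a $2\kappa$-weight for $\pi$. By (b), $\Rr_{P'}\le4\|u-\pi(u)\|_{(2\kappa)}^2\le32\Rr_P$.
\end{proof}

For real $t>0$, let $\zeta$ be independent of the chain with $\PP(\zeta>j)=(t/(t+1))^j$ for integers $j\ge0$. Define
\[
\cp_t(S)=\PP(X_j\in S\text{ for some }j\le\zeta).
\]
The next lemma is the classical Dirichlet principle.

\begin{lemma}\label{lem:cap}
We have $\cp_t(S)=\min\{\pi(h^2)+t\En(h):h=1\text{ on }S\}$. The minimizer takes values in $[0,1]$ and has mean $\cp_t(S)$.
\end{lemma}

\begin{proof}
Let $h(x)$ be the probability of the defining event given $X_1=x$. Let $G=I+t(I-P)$, which is self-adjoint and positive definite. On $S$ we have $h=1$. Off $S$ we have $h=\frac t{t+1}Ph$, that is, $Gh=0$. So $h$ minimizes $\langle h,Gh\rangle_\pi$ under the constraint, and $\langle h,Gh\rangle_\pi=\langle1,Gh\rangle_\pi=\pi(h)$.
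\end{proof}

\begin{lemma}\label{lem:kl}
Let $\pi(v)=0$ and $|v|\le1/10$. There is $P_v\in\mathcal N(P)$ with stationary distribution $\pi_v=(1+v)\pi$ such that the KL divergence of its length-$T$ trajectory from that of $P$ is at most $\pi(v^2)+9T\En(v)$.
\end{lemma}

\begin{proof}
Use the Metropolis kernel: for $y\ne x$,
\[
P_v(x,y)=P(x,y)(1-e_{xy}),\qquad e_{xy}=\Big(1-\frac{1+v(y)}{1+v(x)}\Big)_+\le\frac{|v(x)-v(y)|}{0.9}.
\]
It is lazy, reversible for $\pi_v$, and in $\mathcal N(P)$. Since $P(x,x)\ge1/2$,
\[
\chi^2\big(P_v(x,\cdot)\,\|\,P(x,\cdot)\big)=\sum_yP(x,y)e_{xy}^2+\frac{(\sum_yP(x,y)e_{xy})^2}{P(x,x)}\le3\sum_yP(x,y)e_{xy}^2 .
\]
The average of the right side under $\pi_v\le1.1\pi$ is at most $9\En(v)$. Also $\chi^2(\pi_v\|\pi)=\pi(v^2)$. Now use $\mathrm{KL}\le\chi^2$ and the chain rule.
\end{proof}

\section{Lower Bounds: Proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

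Let $u$ attain \eqref{eq:R} and let $m$ be a median of $u$. By Lemma~\ref{lem:basic}(b), $\kn{u-m}^2\ge\Rr/4$. After changing the sign of $u$ if necessary, $z=(u-m)_+$ satisfies $\kn z^2\ge\Rr/8$. Let $S=\{z\ge\sqrt\Rr/4\}$. Since $z\le2$, we get $\Rr/8\le\Rr/16+4\kappa\pi(S)$. Thus $\pi(S)\ge\Rr/(64\kappa)$, and $\phi=\one_S$ has the claimed condition number.

Apply Lemma~\ref{lem:cap} with $t=\Rr T/160$ and the test function $h=\min\{1,4z/\sqrt\Rr\}$. This gives
\[
\cp_t(S)\le\frac12+\frac{16t}{\Rr T}=0.6.
\]
For an integer $T'\le t/20$ we have $\PP(\zeta\ge T')\ge0.95$. So the chain visits $S$ by time $T'$ with probability at most $0.6/0.95<2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:agn}}\label{app:agn}

Let $u$ and the $\kappa$-weight $\rho$ attain $\Rr=\pi(\rho u^2)$. Put
\[
q=\max\{1,\rho\},\qquad m=\frac{\pi(qu)}{\pi(q)},\qquad s^2=\pi\big(q(u-m)^2\big).
\]
Then $1\le q\le\kappa$ and $\pi(q)\le2$. Both $\pi(\rho(u-m)^2)$ and $m^2\le\pi((u-m)^2)$ are at most $s^2$, so $\Rr\le4s^2$. Also $s^2\le\pi(qu^2)\le2\Rr$.

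Define the feature and the deterministic label by
\[
\phi=\sqrt{q/\kappa},\qquad Y=\frac{\sigma\sqrt q\,(u-m)}{2s}.
\]
Use the kernels $P$ and $P_v$ with $v=u/10$. Since $1/\kappa\le\phi^2\le1$, both problems have condition number at most $\kappa$. In both, the noise level is at most $\E Y^2\le\sigma^2$.

Under $\pi$ we have $\pi(\phi Y)=0$, so the optimum is $0$. Under $\pi_v$,
\[
\pi_v(\phi Y)=\frac{\pi(u\phi Y)}{10}=\frac{\sigma s}{20\sqrt\kappa},\qquad \frac1\kappa\le\pi_v(\phi^2)\le\frac{2.2}\kappa .
\]
So the optimum $w_v^*$ lies between $\sigma s\sqrt\kappa/44$ and $\sigma s\sqrt\kappa/20$. It is at most $1$ when $\kappa\sigma^2\Rr\le1$.

By Lemma~\ref{lem:kl}, the KL divergence between the two data sets is at most $0.1$. By Pinsker's inequality, their total variation distance is below $1/3$. Hence on one of the problems the estimator misses the optimum by at least $w_v^*/2$, with probability at least $1/3$. Its excess risk is then at least $(w_v^*)^2/(4\kappa)\ge c\sigma^2\Rr$. \qed

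\section{SGD without Replay: Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Let $\delta=\sqrt{2/\kappa}$, $\phi=(1,\delta f)/\sqrt2$ and $w^*=(0,1)$. Then $\|\phi\|\le1$ and $A=\mathrm{diag}(1/2,1/\kappa)$. The initial excess risk is $1/\kappa$.

Fix a run. Let $B_t(x)=I-\eta_t\phi(x)\phi(x)^\top$, which has operator norm at most $1$. Let $m_t(x)=\E[w^*-w_{t+1}\mid X_t=x]$ and $m_0\equiv w^*$. The Markov property and reversibility give $m_t=B_tPm_{t-1}$.

The function $g=(-\delta f,1)$ is pointwise orthogonal to $\phi$, so $B_tg=g$. The eigenvalues of $P$ lie in $[0,1]$. For such $\lambda$ and real $a,b$, convexity gives $(\lambda a-b)^2\le(a-b)^2+(1-\lambda)b^2$. Expanding in an eigenbasis of $P$,
\[
\|m_t-g\|_\pi^2\le\|Pm_{t-1}-g\|_\pi^2\le\|m_{t-1}-g\|_\pi^2+\En(g).
\]
Therefore $\|m_t-g\|_\pi^2\le\delta^2(1+t/\trel)\le1/4$ for $t\le T$.

The second coordinate of $g$ equals $1$. So the second coordinate of $\E[w^*-w_{t+1}]=\pi(m_t)$ is at least $1/2$. This passes to convex combinations, and Jensen's inequality gives $\E\|\hat w-w^*\|_A^2\ge1/(4\kappa)$. \qed

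\section{Experience Replay: Proofs}

Appendices~\ref{app:matrix}--\ref{app:er} do not use reversibility.

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

The bound $2\kappa\trel$ follows from $\Sigma\preceq\kappa I$ and $\|g\|_\pi^2\le\trel\En(g)$. We prove the other bound in three steps.

\paragraph{Step 1: a scalar inequality.} Let $u\ge0$ and $S=\{u>\kappa\pi(u)\}$. By Markov's inequality, $\kappa\one_S$ is a $\kappa$-weight. Hence $\kappa\pi(u^2\one_S)\le2\tau_\kappa\En(u)+2\pi(u)^2$. Also $\pi(u^2\one_{S^c})\le\kappa\pi(u)^2$. Together,
\begin{equation}\label{eq:nash}
\pi(u^2)\le\frac{2\tau_\kappa}\kappa\En(u)+3\kappa\,\pi(u)^2 .
\end{equation}

\paragraph{Step 2: the radii.} Let $\alpha=1/(12\kappa)$ and $\beta=\log(1/\alpha)$. Let $r(x)$ be the least $r\ge0$ such that
\[
\pi\{y:\|g(y)-g(x)\|\le r\}\ge\alpha.
\]
The triangle inequality gives $|r(x)-r(y)|\le\|g(x)-g(y)\|$. We claim that
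\begin{equation}\label{eq:radii}
\pi(r^2)\le1024(1+2\beta)\frac{\tau_\kappa}\kappa\En(g).
\end{equation}

For $s\in\{2^j:j\in\mathbb Z\}$, let $\chi_s(x)=(s-|r(x)-2s|)_+$. This is at most $s$, and it is positive only if $s<r(x)<3s$. So at each $x$ at most two of the $\chi_s$ are positive. If $r(x)>0$, then the scale with $r(x)/s\in[4/3,8/3)$ has $\chi_s(x)\ge r(x)/8$. Thus $r^2\le64\sum_s\chi_s^2$.

Fix $s$ and let $a=\sqrt{2\beta}/s$. For a standard Gaussian vector $\xi\in\mathbb R^d$, define
\[
u_\xi(x)=\chi_s(x)\exp\big(a\langle\xi,g(x)\rangle-a^2\|g(x)\|^2\big)\ge0 .
\]
Then
\[
\E u_\xi(x)u_\xi(y)=\chi_s(x)\chi_s(y)k(x,y),\qquad k(x,y)=e^{-\beta\|g(x)-g(y)\|^2/s^2}.
\]
We average the three terms of \eqref{eq:nash} over $\xi$. First, $\E\pi(u_\xi^2)=\pi(\chi_s^2)$.

Second, suppose that $\chi_s(x)>0$. The states $y$ with $\|g(y)-g(x)\|\le s$ have mass less than $\alpha$, and $k(x,y)\le\alpha$ for all other $y$. Since $k$ is symmetric,
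\[
\E\,\pi(u_\xi)^2\le\sum_x\pi(x)\chi_s(x)^2\sum_y\pi(y)k(x,y)\le2\alpha\,\pi(\chi_s^2).
\]

Third,
\begin{align*}
\E\big(u_\xi(x)-u_\xi(y)\big)^2&=\big(\chi_s(x)-\chi_s(y)\big)^2+2\chi_s(x)\chi_s(y)\big(1-k(x,y)\big)\\
&\le(1+2\beta)\|g(x)-g(y)\|^2\,\one\{\chi_s(x)+\chi_s(y)>0\}.
\end{align*}

As $6\kappa\alpha=1/2$, inequality \eqref{eq:nash} now gives $\pi(\chi_s^2)\le\frac{4\tau_\kappa}\kappa\E\,\En(u_\xi)$. Sum over $s$. Each pair $(x,y)$ contributes at no more than four scales, so
\[
\sum_s\pi(\chi_s^2)\le16(1+2\beta)\frac{\tau_\kappa}\kappa\En(g).
\]
This proves \eqref{eq:radii}.

\paragraph{Step 3: the averages.} Let $B_x=\{y:\|g(y)-g(x)\|\le r(x)\}$ and $m(x)=\pi(g\one_{B_x})/\pi(B_x)$. Then $\|g(x)-m(x)\|\le r(x)$. Let $Q\succeq0$ be the matrix with $v^\top Qv=\En(\langle v,g\rangle)$, so that $\tr Q=\En(g)$.

The function $\one_{B_x}/(12\pi(B_x))$ is a $\kappa$-weight. Jensen's inequality and \eqref{eq:tau} give $\langle v,m(x)\rangle^2\le12\tau_\kappa v^\top Qv$ for every $v$. That is, $m(x)m(x)^\top\preceq12\tau_\kappa Q$ at every $x$. Consequently
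\[
\pi(g^\top\Sigma g)\le2\kappa\,\pi(r^2)+2\pi(m^\top\Sigma m)\le2\kappa\,\pi(r^2)+24\tau_\kappa\tr\big(\pi(\Sigma)Q\big).
\]
By \eqref{eq:radii} and $\pi(\Sigma)\preceq I$, this is at most $C_0\tau_\kappa\log(2\kappa)\En(g)$. \qed

\subsection{The Variance Term and the Empirical Covariance}\label{app:conc}

Let $\psi=A^{-1/2}\phi$ and $\psi_t=\psi(X_t)$. Then $\pi(\psi\psi^\top)=I$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:lev}
\|\psi(x)\|^2\le\min\{\kappa,1/\pi(x)\}\le H .
\end{equation}
Theorem~\ref{thm:matrix} with $\Sigma=\psi\psi^\top$ gives
\begin{equation}\label{eq:hardy}
\pi\big(\langle\psi,g-\pi(g)\rangle^2\big)\le H\En(g)\qquad\text{for all }g:\Omega\to\mathbb R^d .
\end{equation}

\begin{lemma}\label{lem:var}
If $T\ge H$, then $\E\|\sum_{t\le T}n_t\psi_t\|^2\le C\sigma^2HT$. With independent noise, the bound is $\sigma^2dT$.
\end{lemma}

\begin{proof}
The second claim is immediate. For the first, let $b(x)=\E[n_1\mid X_1=x]$. Conditional independence and \eqref{eq:lev} give
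\[
\E\Big\|\sum_t(n_t-b(X_t))\psi_t\Big\|^2\le\sigma^2HT.
\]
The optimality of $w^*$ gives $\pi(b\psi)=0$. So there is a centered $g$ with $g-Pg=b\psi$. By Cauchy--Schwarz and \eqref{eq:hardy},
\[
\En(g)=\pi\big(b\langle\psi,g\rangle\big)\le\sigma\sqrt{H\En(g)},
\]
and hence $\En(g)\le\sigma^2H$. Now write
\[
\sum_{t=1}^Tb(X_t)\psi_t=\sum_{t=1}^T\big(g(X_{t+1})-Pg(X_t)\big)+g(X_1)-g(X_{T+1}).
\]
The sum on the right is a martingale. Each increment has second moment $\|g\|_\pi^2-\|Pg\|_\pi^2\le2\En(g)$. Each boundary term has second moment $\|g\|_\pi^2\le\trel\En(g)\le T\En(g)$.
\end{proof}

\begin{lemma}\label{lem:eig}
For every $T$, $\PP(\hat A\not\succeq A/20)\le de^{-T/(20H)}$.
\end{lemma}

\begin{proof}
As in \cite{glss}, we use a multi-matrix Golden--Thompson inequality. Sutter, Berta and Tomamichel \cite[Corollary 3.3]{sbt} prove that there is a probability density $\beta_0$ on $\mathbb R$ such that, for all Hermitian $Z_1,\dots,Z_T$,
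\begin{equation}\label{eq:sbt}
\log\Big\|\exp\Big(\sum_tZ_t\Big)\Big\|_F\le\int\log\Big\|\prod_t\exp\big((1+i\omega)Z_t\big)\Big\|_F\,\beta_0(\omega)\,d\omega .
\end{equation}

Let $\eta=1/(2H)\le1/4$. For any $g:\Omega\to\mathbb R^d$, inequality \eqref{eq:hardy} gives
\[
\|\pi(g)\|^2=\pi\big(\langle\psi,\pi(g)\rangle^2\big)\le2\pi\big(\langle\psi,g\rangle^2\big)+2H\En(g).
\]
Also $\|g-\pi(g)\|_\pi^2\le H\En(g)$. Adding the two bounds and multiplying by $\eta/2$,
\begin{equation}\label{eq:coer}
\tfrac\eta2\|g\|_\pi^2\le\eta\,\pi\big(\langle\psi,g\rangle^2\big)+\En(g).
\end{equation}

Fix $\omega$ and let $B(x)=\exp(-(1+i\omega)\eta\psi(x)\psi(x)^\top)$. By \eqref{eq:lev}, $\eta\|\psi\|^2\le1/2$, and so $B^*B\preceq I-\eta\psi\psi^\top$. Moreover $B^*\psi$ is a multiple of $\psi$ by a scalar of modulus at most $1$. Put
\[
W_t=B(X_1)\cdots B(X_t),\qquad M_t(x)=\E[W_tW_t^*\mid X_1=x],\qquad K_t=PM_t,
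\]
with $M_0=K_0=I$. Then $M_{t+1}=BK_tB^*$. Pointwise on $\Omega$,
\[
\|M_{t+1}\|_F^2\le\|K_t\|_F^2-\eta\|K_t\psi\|^2\le\|K_t\|_F^2-\eta\|M_{t+1}\psi\|^2 .
\]
Use Lemma~\ref{lem:basic}(a), and then apply \eqref{eq:coer} to the real and imaginary parts of each row of $M_{t+1}$:
\[
\|K_{t+1}\|_\pi^2\le\|M_{t+1}\|_\pi^2-\En(M_{t+1})\le\|K_t\|_\pi^2-\tfrac\eta2\|M_{t+1}\|_\pi^2\le\|K_t\|_\pi^2-\tfrac\eta2\|K_{t+1}\|_\pi^2 .
\]
It follows that, for every $\omega$,
\[
\E\|W_T\|_F^2=\pi(\tr K_T)\le\sqrt d\,\|K_T\|_\pi\le d(1+\eta/2)^{-T/2}\le de^{-\eta T/5}.
\]
By \eqref{eq:sbt} and Jensen's inequality, $\E\,\tr\exp(-2\eta\sum_t\psi_t\psi_t^\top)\le de^{-\eta T/5}$. If $\hat A\not\succeq A/20$, this trace is at least $e^{-\eta T/10}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:er}}\label{app:er}

Lemma~\ref{lem:eig} bounds the failure probability. On $\mathcal G$, the least squares solution $\tilde w$ on the buffer satisfies
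\[
\|\tilde w-w^*\|_A\le20\,\Big\|\frac1T\sum_tn_t\psi_t\Big\| ,
\]
and Lemma~\ref{lem:var} bounds the right side.

It remains to compare $\hat w$ with $\tilde w$, which we do by the averaging argument of Polyak and Juditsky \cite{pj}. Condition on data in $\mathcal G$. Let $\mu=1/(20\kappa)$ and $s^2=\frac1T\sum_tn_t^2$, so that $\hat A\succeq\mu I$. By Pythagoras' theorem, $\|\tilde w-w^*\|_{\hat A}^2$ and the mean squared residual of $\tilde w$ add up to $s^2$.

Let $e_i=w_i-\tilde w$ and write $e_{i+1}=e_i-\gamma_i/2$. Given the earlier steps, $\gamma_i$ has mean $\hat Ae_i$ and second moment at most $2\|e_i\|_{\hat A}^2+2s^2$. Hence
\[
\E\|e_{i+1}\|^2\le\E\|e_i\|^2-\tfrac12\E\|e_i\|_{\hat A}^2+\tfrac12s^2 .
\]
Since $\|e_0\|^2\le2\|w^*\|^2+2s^2/\mu$, for $i\ge N$ this gives
\[
\E\|e_i\|^2\le\Delta:=2e^{-\mu N/2}\|w^*\|^2+\frac{3s^2}\mu,\qquad \sum_{i=N}^{2N-1}\E\|e_i\|_{\hat A}^2\le2\Delta+Ns^2 .
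\]
Summing the updates,
\[
N\hat A(\hat w-\tilde w)=2(e_N-e_{2N})-\sum_{i=N}^{2N-1}(\gamma_i-\hat Ae_i).
\]
The last sum is a martingale, so the right side has second moment at most $C(\Delta+Ns^2)$. On $\mathcal G$ we have $\|v\|_A^2\le20\mu^{-1}\|\hat Av\|^2$. Using $N\ge\kappa$,
\[
\E\|\hat w-\tilde w\|_A^2\le\frac{C\kappa(\Delta+Ns^2)}{N^2}\le\frac CN\big(e^{-\mu N/2}\|w^*\|^2+\kappa s^2\big).
\]
Average over the data and use $\E s^2\le\sigma^2$. \qed

\subsection{Every Horizon: Proof of Theorem~\ref{thm:all}}\label{app:all}

For $D\subsetneq\Omega$, let $P'$ be the kernel on $D^c$ obtained by deleting all visits to $D$ from the trajectory. It is irreducible and lazy. Reversing the excursions through $D$ shows that it is reversible for $\pi'=\pi(\cdot\mid D^c)$. Primes will denote quantities computed for $P'$.

\begin{lemma}\label{lem:trace}
Suppose that $\Rr\le10^{-6}$. There is a set $D$ such that $\kappa\pi(D)\le25\Rr$, the chain visits $D$ by time $T$ with probability at most $1/100$, and $\tau'_\kappa\le CT\Rr$.
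\end{lemma}

\begin{proof}
Let $t=10^6\Rr T\le T$ and $a(S)=\min\{1,\kappa\pi(S)\}$. For a set $S$, let $h$ be the minimizer in Lemma~\ref{lem:cap}. The function $(h-\pi(h))/\max\{1,\sqrt{T\En(h)}\}$ is feasible in \eqref{eq:R}. On $S$ we have $h-\pi(h)=1-\cp_t(S)$, and $\En(h)\le\cp_t(S)/t$. Therefore
\begin{equation}\label{eq:star}
a(S)\big(1-\cp_t(S)\big)^2\le\max\{\Rr,\ 10^{-6}\cp_t(S)\}.
\end{equation}

\emph{Choice of $D$.} Let $D$ maximize
\[
J(S)=\min\{0.8,\ 16\kappa\pi(S)\}-\cp_t(S).
\]
Since $J(D)\ge J(\emptyset)=0$, we have $\cp_t(D)\le\min\{0.8,16a(D)\}$. Then \eqref{eq:star} gives
\[
a(D)/25\le\max\{\Rr,\ 16\cdot10^{-6}a(D)\}.
\]
This forces $\kappa\pi(D)\le25\Rr$, and so $\cp_t(D)\le400\Rr$.

Since $\PP(\zeta\ge\lceil t\rceil)\ge1/e$, a block of $\lceil t\rceil$ steps meets $D$ with probability at most $400e\Rr$. At most $2T/t$ such blocks cover the first $T$ steps. So the probability of a visit is at most $800e\cdot10^{-6}<1/100$.

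\emph{Sets outside $D$.} Let $S\subseteq D^c$. The inequality $J(D\cup S)\le J(D)$ gives
\[
\cp_t(D\cup S)-\cp_t(D)\ge\min\{0.8-400\Rr,\ 16\kappa\pi(S)\}.
\]
The left side is the probability of visiting $S$ but not $D$ by time $\zeta$. Given $X_1\notin D$, the trajectory with its visits to $D$ deleted is a stationary trajectory of $P'$. So the left side is at most $\cp'_t(S)$. As $\pi(S)\ge\pi'(S)/2$,
\begin{equation}\label{eq:caps}
\cp_t'(S)\ge\min\{0.7,\ 8\kappa\pi'(S)\}.
\end{equation}

\emph{From sets to functions.} We use Maz'ya's truncation method \cite{mazya}. In the rest of this proof, $\kn\cdot$ is taken with respect to $\pi'$. Let $u\ge0$ on $D^c$, with $\pi'(u>0)\le1/2$. For $j\in\mathbb Z$, put
\[
S_j=\{u>2^j\},\qquad a_j=\min\{1,\kappa\pi'(S_j)\},\qquad h_j=\min\{1,(2^{1-j}u-1)_+\}.
\]
Then $h_j=1$ on $S_j$ and $h_j=0$ off $S_{j-1}$. By \eqref{eq:caps} and Lemma~\ref{lem:cap},
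\[
\min\{0.7,8a_j\}\le\pi'(S_{j-1})+t\En'(h_j)\le\min\{1/2,a_{j-1}\}+t\En'(h_j).
\]
Whichever term attains the minimum on the left, this implies $a_j\le a_{j-1}/8+5t\En'(h_j)$.

We have $u=\sum_j2^{j-1}h_j$, and each $h_j$ is a nondecreasing function of $u$. Hence $\sum_j4^{j-1}\En'(h_j)\le\En'(u)$. The sum $\sum_j4^ja_j$ is finite, and
\[
\sum_j4^ja_j\le\frac12\sum_j4^ja_j+20t\En'(u).
\]
Since $u^2\le\sum_j4^{j+1}\one_{S_j}$, we conclude that $\kn u^2\le160t\En'(u)$.

For a general $u$, apply this to the positive and negative parts of $u-m$, where $m$ is a median. Their energies add up to at most $\En'(u)$. Lemma~\ref{lem:basic}(b) then gives $\tau'_\kappa\le640t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $D$ from Lemma~\ref{lem:trace}. Its complement has mass above $1/2$, so it has at least two states. Consider the regression problem on $P'$ with the same features and labels, and let $w'$ be its optimum.

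Since $\pi(\psi\psi^\top\one_D)\preceq\kappa\pi(D)I\preceq I/2$, we have $A/2\preceq A'\preceq2A$. So the new problem has condition number at most $2\kappa$. Its noise level is at most $2\sigma^2$. From $\E[n_1\phi_1]=0$ we get
\[
w'-w^*=-\frac{A'^{-1}\,\E[n_1\phi_1\one\{X_1\in D\}]}{\pi(D^c)},\qquad \|w'-w^*\|_A^2\le16\sigma^2\kappa\pi(D)\le400\sigma^2\Rr .
\]
In particular $\|w'\|^2\le2\|w^*\|^2+C\kappa\sigma^2$. So the optimization error for the new problem is at most $C\varepsilon_N$, after halving the constant in the exponent. With independent noise, $w'=w^*$.

For the new problem, the constant of Theorem~\ref{thm:matrix} is
\[
H'\le C_0\tau'_{2\kappa}\log(4\kappa)\le CT\Rr\log(2\kappa).
\]
If the constant $c$ in the hypothesis is small enough, then $T\ge H'$. Since $d\le\kappa$, also $de^{-T/(20H')}\le1/100$. Theorem~\ref{thm:er} and Markov's inequality now give the claimed bound with probability at least $0.95$ when the data come from $P'$.

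The trajectories of $P$ and $P'$ can be coupled to agree until the first visit to $D$. So using data from $P$ adds at most $1/100$ to the failure probability.
\end{proof}

\section{Examples: Proofs}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:which}]
Let $u$ be supported on a set $S$ with $\pi(S)\le1/\kappa$. Then $|\pi(u)|\le\kappa^{-1/2}\|u\|_\pi$. The weight $\kappa\one_S$ gives
\[
\kn{u-\pi(u)}\ge(\kappa^{1/2}-\kappa^{-1/2})\|u\|_\pi\ge\tfrac12\sqrt\kappa\,\|u\|_\pi,
\]
which proves the lower bound.

For the upper bound, let $\pi(u)=0$, $a=\kappa^{1/4}\|u\|_\pi$ and $z=(|u|-a)_+$. The support of $z$ has mass at most $\kappa^{-1/2}$, and $\En(z)\le\En(u)$. Now use $\kn u^2\le2a^2+2\kappa\|z\|_\pi^2$.

On the torus, let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $I-P$. The characters form an eigenbasis and have modulus one. Let $n=\min\{\lceil\kappa\rceil,|\Omega|-1\}$. Split a centered $u$ as $u_1+u_2$, where $u_1$ is its component along the first $n$ nonconstant characters. Cauchy--Schwarz gives $\|u_1\|_\infty^2\le\En(u)\sum_{k\le n}\lambda_k^{-1}$. If $u_2\ne0$, then $n\ge\kappa$, and $\kappa\|u_2\|_\pi^2\le\kappa\En(u)/\lambda_n$ obeys the same bound. Thus
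\[
\tau_\kappa\le4\sum_{k\le n}\lambda_k^{-1}.
\]
The eigenvalue at frequency $j\in(-L/2,L/2]^m$ is of order $\|j\|^2/L^2$, with constants depending on $m$. Counting lattice points gives $\lambda_k\ge c_mk^{2/m}/\trel$, and summing over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $P_1$ have $\kappa$ states and resample its state uniformly with probability $\gamma\le1/2$ at each step. Then $\En(u)=\gamma\mathrm{Var}_\pi(u)$, so $\trel=1/\gamma$ and $\Lambda(1/\kappa)\le\gamma$. By Proposition~\ref{prop:which}, $\Rr_{P_1}\ge\kappa\trel/(4T)$ for large $T$. Every kernel in $\mathcal N(P_1)$ has relaxation time at most $8\trel$, and hence $H\le16\kappa\trel$. Theorem~\ref{thm:er} with $N=\infty$ gives the first claim.

Let $d=\kappa$, and let $P_2$ resample a uniformly chosen coordinate of $x=(x_0,\dots,x_d)\in\{\pm1\}^{d+1}$. Then $\trel=d+1$. The logarithmic Sobolev inequality on the cube \cite{gross} states that $\mathrm{Ent}_\pi(u^2)\le2(d+1)\En(u)$. It implies $\Lambda(p)\ge\log(1/p)/(2(d+1))$. By Proposition~\ref{prop:which},
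\[
\Rr_{P_2}\le\frac{Cd^2}{T\log d}.
\]

Now take $\phi(x)=(x_1,\dots,x_d)/\sqrt d$ and $Y=\sigma x_0$. Let $T\ge d^3$ and $\epsilon^2=c_1d/T$, where $c_1\le1/100$ is a small constant. For $z\in\{\pm1\}^d$, let
\[
v_z(x)=\epsilon x_0\sum_{i=1}^dz_ix_i.
\]
Then $|v_z|\le1/10$, $\pi(v_z^2)=\epsilon^2d$ and $\En(v_z)\le2\epsilon^2$. By Lemma~\ref{lem:kl}, the trajectory of $P_{v_z}$ has KL divergence at most $19c_1d$ from that of $P_2$. Under $\pi_{v_z}$ we have $A=I/d$ and $w_z^*=\sigma\epsilon\sqrt d\,z$.

By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ vectors $z$ at pairwise Hamming distance at least $d/4$. For any two of them, $\|w_z^*-w_{z'}^*\|_A^2\ge\sigma^2\epsilon^2d$. For small $c_1$ and large $d$, Fano's inequality shows that every estimator has excess risk at least $\sigma^2\epsilon^2d/4$, with probability at least $1/2$, on one of these problems. Therefore
\[
\mathcal M_{P_2}\ge\frac{c\sigma^2d^2}T\ge c\sigma^2\Rr_{P_2}\log(2\kappa).
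\]
In view of Theorem~\ref{thm:er}, the logarithm in Theorem~\ref{thm:matrix} cannot be removed either.
\end{proof}

\end{document}
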